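\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Martingale Proof of the Consistency of\\ Marginal Pseudo-Likelihood Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal pseudo-likelihood (MPL) is a closed-form score for learning the graph of a discrete Markov network, chordal or not. Pensar, Nyman, Niiranen and Corander showed that it selects the true Markov blankets and the true graph eventually almost surely. Their proof expands the score by Stirling's formula and then appeals to a consistency theorem of Csisz\'ar and Talata. Here we give a short, self-contained proof of the full result. A reflection about the true parameter bounds the score of the true blanket from below, for every sample. The score of any other blanket is bounded from above by means of a nonnegative martingale, obtained by dividing its prior by a power of the distance to the true parameter. The same bound handles missing and superfluous neighbors. The argument needs no asymptotic expansion, no law of large numbers and no law of the iterated logarithm or substitute for it.
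\end{abstract}

\section{Introduction}
Markov networks describe the conditional independencies of a multivariate distribution by an undirected graph, and in many applications this graph has to be learned from data \citep[see][]{Lauritzen1996,Koller2009}. Likelihood-based scores are hard to compute for general graphs because of the partition function. The pseudo-likelihood of \citet{Besag1975} removes that obstacle, and \citet{Pensar2014} integrated it against Dirichlet priors to obtain the marginal pseudo-likelihood (MPL). Their main theorem states that maximizing the MPL recovers the generating graph eventually almost surely.

The delicate part of such a theorem is to exclude blankets that are too large. The usual proofs first convert the score into a maximized log-likelihood minus a penalty of order $\log n$. They must then show that, from some point on, the gain from overfitting never reaches the penalty. This takes sharp almost sure control of the empirical frequencies.

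Here we leave the score in the form of an integral. Suppose that the true blanket of a node has $D$ free parameters, and divide all scores of that node by the true conditional likelihood. We show that the true blanket then scores at least $cn^{-D/2}$. Under the prior of any other blanket, the distance to the true parameter has a finite moment of order $-(D+\frac12)$, and we show that this alone forces its score to be $o(n^{-D/2})$ almost surely.

Section~\ref{sec:MN} fixes the notation and assumptions. Section~\ref{sec:MPL} defines the score, states the theorem and relates the proof to earlier work, and Section~\ref{sec:concl} contains closing remarks. The complete proof is in Appendix~A.

\section{Markov networks}\label{sec:MN}
Let $V=\{1,\ldots,d\}$ and let $X=(X_1,\ldots,X_d)$ have distribution $p$, where $X_j$ ranges over a finite set $\mathcal{X}_j$ with $r_j\ge2$ elements.\footnote{A variable with a single value can be added to any blanket without changing the score. Such variables are therefore implicitly excluded in the original statement as well.} For $S\subseteq V$ we write $\mathcal{X}_S=\prod_{j\in S}\mathcal{X}_j$ and $q_S=|\mathcal{X}_S|$, with $q_\varnothing=1$ and $\mathcal{X}=\mathcal{X}_V$. The set of undirected graphs on $V$ is $\mathcal{G}$, and the neighbors of $j$ in a graph $G$ form its Markov blanket $mb_G(j)$.

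As in \citet{Pensar2014}, we assume that $p$ is positive and faithful to a graph $G^*$, whose blankets we denote by $mb^*(j)$. Positivity means that
\[
\rho=\min_{x\in\mathcal{X}}p(x)>0 .
\]
Faithfulness means that the conditional independencies of $p$ are exactly those given by separation in $G^*$. We use it only through the following consequence: for $S\subseteq V\setminus j$,
\begin{equation}\label{eq:blanket}
p(x_j\mid x_{V\setminus j})\text{ is a function of }(x_j,x_S)\text{ alone}
\quad\Longleftrightarrow\quad S\supseteq mb^*(j).
\end{equation}
The implication from right to left is the local Markov property. Conversely, if the left side holds and $i\notin S\cup\{j\}$, then $X_i\perp X_j\mid X_{V\setminus\{i,j\}}$, so $i$ is not a neighbor of $j$.

The data $\mathbf{x}=(\mathbf{x}_1,\ldots,\mathbf{x}_n)$ are the first $n$ terms of an infinite sequence of independent draws from $p$. All probabilities and expectations refer to this sequence.

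\section{Marginal pseudo-likelihood}\label{sec:MPL}

\subsection{Derivation}
Fix a node $j$. By a \emph{table} we mean a conditional distribution of $X_j$ given the other variables, regarded as a vector $\theta\in[0,1]^{\mathcal{X}}$ with $\sum_{x_j}\theta(x)=1$ for each $x_{V\setminus j}$. For $S\subseteq V\setminus j$, let $\Theta_S$ be the compact set of tables that depend on $x$ only through $(x_j,x_S)$. Such a table consists of one probability vector $(\theta_{1l},\ldots,\theta_{r_jl})$ for each configuration $l=1,\ldots,q_S$ of $X_S$. Thus $\Theta_S$ is a linear copy of a product of simplices, and its dimension is
\[
D_S=(r_j-1)q_S .
\]

The prior $\pi_S$ makes these vectors independent and Dirichlet distributed, with hyperparameters $\alpha_{il}>0$ that may depend on $j$ and $S$ but not on $n$. \citet{Pensar2014} take $\alpha_{il}=N/(r_jq_S)$ for a constant $N>0$. The density of $\pi_S$ with respect to $D_S$-dimensional volume is proportional to $\prod_{i,l}\theta_{il}^{\alpha_{il}-1}$. In particular, it is positive and continuous at every table in $\Theta_S$ with positive entries.

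The local MPL of $S$ is
\begin{equation}\label{eq:local}
M_{n,j}(S)=\int\prod_{k=1}^n\theta(\mathbf{x}_k)\,\pi_S(d\theta)
=\prod_{l=1}^{q_S}\frac{\Gamma(\alpha_l)}{\Gamma(n_l+\alpha_l)}
\prod_{i=1}^{r_j}\frac{\Gamma(n_{il}+\alpha_{il})}{\Gamma(\alpha_{il})},
\end{equation}
where $n_{il}$ counts the observations with $X_j$ in state $i$ and $X_S$ in configuration $l$, and $n_l$ and $\alpha_l$ are the sums of $n_{il}$ and $\alpha_{il}$ over $i$. The closed form identifies \eqref{eq:local} with the local score of \citet{Pensar2014}, but we shall only use the integral. The MPL of a graph is
\begin{equation}\label{eq:global}
\hat p(\mathbf{x}\mid G)=\prod_{j=1}^d M_{n,j}(mb_G(j)).
\end{equation}

\subsection{Properties}
The following is Theorem~1 of \citet{Pensar2014}. It covers both the local and the global estimator, and it holds for every positive faithful distribution.

\begin{theorem}\label{thm:main}
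Let $p$ be positive and faithful to $G^*$. With probability one, the following hold for all sufficiently large $n$:
\begin{enumerate}
\item[(i)] for each $j\in V$, the only maximizer of $M_{n,j}(S)$ over $S\subseteq V\setminus j$ is $mb^*(j)$;
\item[(ii)] the only maximizer of $\hat p(\mathbf{x}\mid G)$ over $G\in\mathcal{G}$ is $G^*$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof } Given in Appendix A.

\medskip
The idea is as follows. After division by the true conditional likelihood, each local score is a nonnegative martingale and is therefore bounded almost surely. Boundedness is not enough, since we need a rate of decay. However, the martingale property survives any integrable reweighting of the prior. If $\theta^*$ is the true table and we use the weight $\|\theta-\theta^*\|^{-\gamma}$, then boundedness of the new martingale says that the tables within distance $\varepsilon$ of $\theta^*$ contribute $O(\varepsilon^\gamma)$ to the old one, simultaneously for all $n$ and $\varepsilon$. A crude estimate disposes of the tables at distance more than $n^{-1/2}\log n$.

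\subsection{Related work}
\citet{Pensar2014} use Stirling's formula to compare the MPL with the pseudo-Bayesian information criterion of \citet{Csiszar2006}, and take the probabilistic content from the consistency theorem for that criterion. That theorem is stated for a single realization of a lattice field. It rests on a typicality result, proved by maximal inequalities over geometric blocks of sample sizes, followed by separate analyses of overestimation and underestimation. \citet{Leonardi2019} study the corresponding penalized criterion for independent samples on general graphs, using a deviation inequality for the empirical conditional probabilities.

The shortest earlier route to Theorem~\ref{thm:main} that we are aware of follows the classical pattern of \citet{Hannan1979} and \citet{Nishii1988}. After the Stirling expansion, underestimation is excluded by the strong law of large numbers and the positivity of a Kullback--Leibler divergence. Overestimation is excluded by a quadratic bound on the maximized log-likelihood ratio and the law of the iterated logarithm. In the related setting of binary Bayesian networks, \citet{Slobodianik2009} obtain strong consistency and a law of the iterated logarithm for the Bayesian score. On this route the iterated logarithm cannot simply be replaced by Hoeffding's inequality and a union bound over $n$. That would bound the gain from overfitting by a multiple of $\log n$ which may exceed the penalty. Our proof has none of these steps. The only probabilistic theorem it uses is the inequality of \citet{Ville1939}, whose one-line proof is included.

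Several ideas in the proof come from earlier work. The closest in structure is that of \citet{Ghosal2008}, who prove consistency of Bayes factors in probability by comparing the prior masses of shrinking neighborhoods of the truth and treating the remaining parameters separately. Martingale arguments in the tradition of \citet{Doob1949} give almost sure consistency of Bayesian model selection, but only outside a set of parameters of prior measure zero \citep[see][]{Barron1998}. Mixture martingales whose mixing density is unbounded at the true value appear in \citet{Robbins1970}. The link between marginal likelihoods and negative prior moments of a divergence from the truth is central to the theory of \citet{Watanabe2009}. For distant tables we combine two standard devices, square roots of likelihood ratios \citep[see e.g.][]{Walker2004} and the counting of types \citep{Csiszar1998}. Our contribution is to use the reweighted prior to make the prior-mass comparison hold almost surely at every admissible parameter, and to obtain Theorem~\ref{thm:main} directly from it.

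\section{Conclusions}\label{sec:concl}
We have derived the strong consistency of the MPL from one lower and one upper bound on the integral that defines it. Conjugacy plays no part. The proof applies unchanged to any priors whose densities are positive and continuous at the tables with positive entries, including priors for which the score has no closed form. It also shows that $\hat p(\mathbf{x}\mid G)/\hat p(\mathbf{x}\mid G^*)\to0$ almost surely for every $G\ne G^*$, so the score may be multiplied by any fixed graph prior that gives $G^*$ positive probability. As in the original theorem, the number of variables is fixed.

\appendix
\section*{Appendix A.}
We restate Theorem~\ref{thm:main} and give its proof.

\medskip
\noindent{\bf Theorem } {\it Let $p$ be positive and faithful to $G^*$. With probability one, for all sufficiently large $n$, (i) $mb^*(j)$ is the only maximizer of $M_{n,j}$ for each $j\in V$, and (ii) $G^*$ is the only maximizer of $\hat p(\mathbf{x}\mid G)$.}

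\begin{proof}
Fix a node $j$, and put $B=mb^*(j)$, $D=D_B$ and $\theta^*(x)=p(x_j\mid x_{V\setminus j})$. All entries of $\theta^*$ are at least $\rho$, and by \eqref{eq:blanket} we have $\theta^*\in\Theta_S$ if and only if $S\supseteq B$. Let $\|\cdot\|$ be the Euclidean norm on $\mathbb{R}^{\mathcal{X}}$, and define
\[
R_n(\theta)=\prod_{k=1}^n\frac{\theta(\mathbf{x}_k)}{\theta^*(\mathbf{x}_k)},
\qquad
Z_n(S)=\int R_n\,d\pi_S=\frac{M_{n,j}(S)}{\prod_{k=1}^n\theta^*(\mathbf{x}_k)} .
\]
The last denominator does not depend on $S$, so we may compare blankets through $Z_n$.

\medskip
\noindent\emph{The true blanket.}
Let $U_n$ be the closed ball with center $\theta^*$ and radius $\rho/(2\sqrt n)$ in the affine hull of $\Theta_B$. Its points have entries at least $\rho/2$. Hence $U_n\subseteq U_1\subseteq\Theta_B$, and the density of $\pi_B$ is at least some $b>0$ on $U_1$. For two opposite points $\theta^*\pm u$ of $U_n$,
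\[
R_n(\theta^*+u)\,R_n(\theta^*-u)
=\prod_{k=1}^n\left(1-\frac{u(\mathbf{x}_k)^2}{\theta^*(\mathbf{x}_k)^2}\right)
\ge\left(1-\frac1{4n}\right)^n\ge\frac34 .
\]
So $R_n\ge\frac34$ at one point, at least, of each opposite pair, and therefore on at least half of the volume of $U_n$. For every sample, it follows that
\begin{equation}\label{eq:lower}
Z_n(B)\ge\tfrac38\,b\operatorname{vol}(U_n)=c\,n^{-D/2},
\end{equation}
where $c>0$ is a constant.

\medskip
\noindent\emph{Any other blanket.}
Let $S\ne B$ and $\gamma=D+\frac12$. Then
\begin{equation}\label{eq:moment}
W_0=\int\|\theta-\theta^*\|^{-\gamma}\,\pi_S(d\theta)<\infty .
\end{equation}
Indeed, if $S\not\supseteq B$, then $\theta^*$ lies outside the compact set $\Theta_S$ and the integrand is bounded. If $S\supsetneq B$, then the density of $\pi_S$ is bounded near $\theta^*$, and the singularity is integrable because the dimension is $D_S\ge D+1>\gamma$. We now split the integral $Z_n(S)$ at a distance $\varepsilon>0$ from $\theta^*$.

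\medskip
\noindent\emph{Nearby tables.}
For every table $\theta$, the factors of $R_n(\theta)$ are independent with mean $\sum_xp(x_{V\setminus j})\theta(x)=1$. By Tonelli's theorem and \eqref{eq:moment},
\[
W_n=\int\|\theta-\theta^*\|^{-\gamma}R_n(\theta)\,\pi_S(d\theta)
\]
is therefore a nonnegative martingale. Ville's inequality,\footnote{If $A_k$ is the event that $k\ge0$ is the first index with $W_k>t$, then $t\sum_{k\le n}\Prob(A_k)\le\sum_{k\le n}\E[W_k\mathbf{1}_{A_k}]=\sum_{k\le n}\E[W_n\mathbf{1}_{A_k}]\le W_0$ for every $n$.} $\Prob(\sup_nW_n>t)\le W_0/t$ for $t>0$, shows that $\sup_nW_n<\infty$ almost surely. By the definition of $W_n$,
\begin{equation}\label{eq:near}
\int_{\|\theta-\theta^*\|\le\varepsilon}R_n\,d\pi_S\le\varepsilon^\gamma\,W_n .
\end{equation}

\medskip
\noindent\emph{Distant tables.}
Since $|\sqrt s-\sqrt t|\ge|s-t|/2$ for $s,t\in[0,1]$,
\[
\E\sqrt{\frac{\theta(X)}{\theta^*(X)}}
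=1-\frac12\sum_xp(x_{V\setminus j})\left(\sqrt{\theta(x)}-\sqrt{\theta^*(x)}\right)^2
\le1-\frac\rho8\|\theta-\theta^*\|^2 .
\]
The value of $R_n(\theta)$ depends on the sample only through its type, that is, the number of occurrences of each $x\in\mathcal{X}$. Let $\tau_n$ be the probability of the type that was observed. When $\E\sqrt{R_n(\theta)}$ is written as a sum over types, $\tau_n\sqrt{R_n(\theta)}$ is one of its terms. Thus, for every sample and every table,
\begin{equation}\label{eq:far}
\tau_n\sqrt{R_n(\theta)}\le\E\sqrt{R_n(\theta)}\le e^{-\rho n\|\theta-\theta^*\|^2/8}.
\end{equation}
Moreover, $\E[1/\tau_n]$ equals the number of types, which is at most $(n+1)^{|\mathcal{X}|}$. The series $\sum_n(n+1)^{-|\mathcal{X}|-2}/\tau_n$ therefore has finite expectation, so $1/\tau_n=O(n^{|\mathcal{X}|+2})$ almost surely.

\medskip
\noindent\emph{Comparison.}
Taking $\varepsilon=n^{-1/2}\log n$ for $n\ge2$, we get from \eqref{eq:near} and \eqref{eq:far} that
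\[
Z_n(S)\le n^{-D/2-1/4}(\log n)^\gamma\,W_n+\tau_n^{-2}\,e^{-\rho(\log n)^2/4}.
\]
Almost surely, $W_n$ is bounded and the last term decays faster than any power of $n$, so $Z_n(S)=o(n^{-D/2})$. Together with \eqref{eq:lower}, this gives
\[
\frac{M_{n,j}(S)}{M_{n,j}(B)}=\frac{Z_n(S)}{Z_n(B)}\longrightarrow0\quad\text{almost surely.}
\]
There are finitely many pairs $(j,S)$, and (i) follows.

Finally, a graph $G\ne G^*$ differs from $G^*$ in at least one blanket. By \eqref{eq:global}, the ratio $\hat p(\mathbf{x}\mid G)/\hat p(\mathbf{x}\mid G^*)$ is then a nonempty product of ratios of the kind just displayed, so it tends to zero almost surely. Since $\mathcal{G}$ is finite, this proves (ii).
\end{proof}

\end{document}
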